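# Data augmentation for fractional diffusions and other functionals of Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data augmentation for a discretely observed diffusion rests on an identity that writes the likelihood as the mean of a non-negative weight under an explicit bridge proposal. The usual derivations need the Markov property. We obtain such an identity, at every value of the data, whenever the observations form a functional of Gaussian noise that is smooth and non-degenerate in the sense of Malliavin. This covers bridges of equations with smooth bounded coefficients satisfying Hörmander's condition, driven by fractional Brownian motion with Hurst index $H>1/4$. For uniformly elliptic equations of this kind, a version of the proposal runs forwards in time through any number of observations. Starting the guidance at a random stage gives the weight finite moments of all orders. No general method of comparable cost and bias can guarantee lighter tails. For a continuous, uniformly non-degenerate model with positive likelihood on a compact convex parameter set, the resulting component-wise sampler converges from warm starts faster than any polynomial rate, uniformly in the level of approximation. The constants depend on the number of observations.

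## 1 Overview of likelihood-based inference beyond Markov diffusions

Many continuous-time models express the data as a function of an unobserved Gaussian path. Our leading example is

$$\mathrm dV_s=b(V_s;\theta)\,\mathrm ds+\sigma(V_s;\theta)\,\mathrm dB_s,\qquad V_0=u\in\mathbb R^d, \tag{1}$$

observed without error at times $0=t_0<t_1<\dots<t_n=T$. Here $B$ is a multivariate fractional Brownian motion with Hurst index $H\in(1/4,1)$, and (1) is understood in the sense of geometric rough paths [13]. We write $\Gamma=\sigma\sigma^T$. For $H=1/2$ this is a diffusion in Stratonovich form. Otherwise the solution is in general neither Markov nor a semimartingale.

For elliptic diffusions, Papaspiliopoulos, Roberts and Stramer [26] reduced data augmentation to one task. It is to find a proposal $\mathbb Q$ for the missing path and a weight $R\ge0$ such that $R\,\mathrm d\mathbb Q$ is proportional to the conditional law of the path, and the likelihood of the data $v$ is

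$$p(v)=\mathbb E_{\mathbb Q}[R]. \tag{2}$$

The random inputs of the proposal then serve as auxiliary variables, as in [15]. This avoids the degeneracy, identified in [27], that arises when the imputed path determines $\sigma$. The identity in [26] uses the proposal of Delyon and Hu [10], and its discrete counterpart is the modified bridge of Durham and Gallant [11]. That paper anticipates a much wider scope for the programme, but regards each new identity as a partly model-specific problem. It also leaves open whether the convergence of the samplers survives refinement of the approximation.

For Markov models there has been much progress. Guided proposals were developed in [29] and extended in [7] to hypoelliptic diffusions that can be matched with a linear process. Ruzayqat and Awadelkarim [28] show that the Delyon–Hu weights can have infinite variance, and construct bounded weights for elliptic diffusions. Exact simulation of multivariate diffusions and bridges is treated in [8]. Convergence rates for data augmentation with Brownian bridge proposals are studied in [2, 14].

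Less is available for (1) when $H\ne1/2$. Gaussian bridges represent the density when the noise is additive [23], and Bayesian inference from indirect observations is developed in [6]. For state-dependent $\sigma$, Inahama [20] constructs the bridges as measures. We know of no importance sampling representation for them in the general multivariate case.

Two methods apply more generally. Malliavin's integration by parts writes $p(v)$ as an expectation, but the integrand changes sign and cannot define an auxiliary distribution. Manifold samplers [16] impose the observations exactly on a time-discretised model, but do not supply (2).

### Aims of this paper

We show that the standard hypothesis under which Malliavin calculus gives a smooth likelihood is enough for exact data augmentation.

Theorem 1 gives an explicit proposal and weight for observations that admit a sequence of conditionally Gaussian predictions of increasing accuracy. It also bounds every moment of a randomised version of the weight. Theorem 2 shows that a single Euler step is such a prediction for uniformly elliptic equations (1) with smooth bounded coefficients. Theorem 3, the main result, shows that suitable predictions exist for *every* smooth non-degenerate functional of Gaussian noise. Theorem 4 shows that the moment bounds are optimal in this generality. Theorem 5 gives the convergence rate of the sampler, under the compactness, continuity and positivity assumptions stated there.

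Several ingredients have earlier sources. Conditionally Gaussian approximations are used to bound densities from below in [21] and to prove their existence in [12]. Conditioning on a prediction with frozen coefficients is the idea of [11], and related guided importance samplers are used for generative models [31]. Evolving the whole noise path in a second time variable goes back to Malliavin [24]. Our randomisation is a defensive mixture in the sense of [17].

Section 2 contains the representations, Section 3 the sampler and Section 4 a discussion. Proofs are in the appendices.

## 2 Importance sampling representations of conditioned noise and likelihood identities

### 2.1 Preliminaries

The parameter is fixed in this section. Let $\omega$ be a centred Gaussian element of a separable Banach space, with law $\mathbb P$ and Cameron–Martin space $\mathcal H$. For $S\in\mathcal H^q$ and $x\in\mathbb R^q$, write $\langle S,\omega\rangle$ for the vector of Wiener integrals and put $S^Tx=\sum_jx_jS_j$. The centred Gaussian density with covariance $\Sigma$ is $\mathcal G(\cdot\,;\Sigma)$.

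Let $D$ be the Malliavin derivative and $\|\cdot\|_{m,r}$ the Sobolev norm with $m$ derivatives in $L^r$ [25]. A functional is *smooth* if all these norms are finite. We write $G_k=O(c_k)$ if $\sup_k\|G_k\|_{m,r}/c_k<\infty$ for all $m,r$.

A smooth $\mathbb R^q$-valued $F$ is *non-degenerate* if the Gram matrix $\Gamma_F$ of $DF$ has an inverse with finite moments of all orders. A family is *uniformly non-degenerate* if each of these norms and moments is bounded over the family.

We use the following results of Watanabe and Sugita; see [18, Chapter V] and [30]. For non-degenerate $F$ and every $v$ there is a finite measure $\mu_v^F$ with these properties.

- For smooth $G$, the function $v\mapsto\mu_v^F(G)$ is the smooth density of $A\mapsto\mathbb E[G;F\in A]$, and
$$|\mu_v^F(G)|+|\nabla_v\mu_v^F(G)|\le C\|G\|_{m,r}. \tag{3}$$
Here $m,r$ depend only on $q$, and $C$ is uniform in $v$ and over uniformly non-degenerate families.
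- Smooth functionals are taken in their quasi-continuous versions. Almost sure identities between them then hold $\mu_v^F$-almost everywhere, and $F=v$ holds $\mu_v^F$-almost everywhere.

The total mass of $\mu_v^F$ is the likelihood $p(v)$. When it is positive, $\mu_v^F/p(v)$ is the law of the noise given $F=v$.

We also use the standard interpolation inequality

$$\|G\|_{m,r}\le C\|G\|_{L^r}^{1-m/N}\|G\|_{N,r}^{m/N},\qquad m<N,\quad 1<r<\infty. \tag{4}$$

It follows from Meyer's equivalence of norms and the moment inequality for powers of a semigroup generator.

### 2.2 Linearisable observations

Let $F=(F^{(1)},\dots,F^{(n)})$ be smooth. Suppose that the noise consists of independent Gaussian blocks $\zeta_k^{(i)}$, for $1\le i\le n$ and $k\ge0$. We call the blocks with superscript $i$ *round* $i$, and we drop the superscript when discussing one round. Let $\mathcal F_k$ be generated by the earlier rounds and by $\zeta_0,\dots,\zeta_k$.

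A *prediction* of the observation of this round is a variable

$$F_k=M_k+\langle S_k,\omega\rangle. \tag{5}$$

Here $M_k$ and $S_k$ are $\mathcal F_k$-measurable, and the components of $S_k$ lie in the Cameron–Martin space of $(\zeta_l)_{l>k}$. Write $S_k=S_k'+S_k''$, where $S_k'$ is the part belonging to $\zeta_{k+1}$. Let $\Sigma_k$ and $\Sigma_k''$ be the Gram matrices of $S_k$ and $S_k''$.

**Definition.** $F$ is *linearisable* if there are $\varrho\in(0,1)$, $\kappa\in(0,1]$ and smooth predictions in every round such that, with $\varepsilon_k=\varrho^k$,

$$F^{(i)}-F_k=O(\varepsilon_k^{1+\kappa}),\qquad S_k=O(\varepsilon_k),\qquad(\Sigma_k'')^{-1}=O(\varepsilon_k^{-2}). \tag{6}$$

A family is *uniformly linearisable* if its members share the blocks, $\varrho$, $\kappa$, the bounds in (6) and bounds on the Sobolev norms of $F$.

The conditional densities of $F_k$ given $\mathcal F_k$ and given $\mathcal F_{k+1}$ are, respectively,

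$$h_k(y)=\mathcal G(y-M_k;\Sigma_k),\qquad g_k(y)=\mathcal G\big(y-M_k-\langle S_k',\omega\rangle;\Sigma_k''\big). \tag{7}$$

When the argument is omitted it is the observed value $v$ of the round.

### 2.3 The proposal and its weight

Fix $a\in[0,1)$ and a truncation level $K\le\infty$. The rounds are generated in order. Each uses the following independent inputs:

- an index $J$, equal to $j$ with probability $a_j=(1-a)a^j$;
- blocks $Z_k$ with the unconditional laws of the $\zeta_k$;
- standard Gaussian vectors $z_k$.

Set $\zeta_0=Z_0$ and, for $k<K$,

$$\zeta_{k+1}=Z_{k+1}+1_{\{k\ge J\}}\,(S_k')^T\Sigma_k^{-1}\Big(v-M_k-\langle S_k',Z_{k+1}\rangle-(\Sigma_k'')^{1/2}z_{k+1}\Big). \tag{8}$$

For $k\ge J$, this draws the next block from its Gaussian conditional law given $F_k=v$. That law has density $g_k/h_k$ with respect to the unconditional one. If $K<\infty$, finish the round with

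$$(\zeta_k)_{k>K}=(Z_k)_{k>K}+S_K^T\Sigma_K^{-1}\big(v-M_K-\langle S_K,Z\rangle\big). \tag{9}$$

The weights of the round are defined by

$$L_0=1,\qquad L_{k+1}=(L_k-a^{k+1})\frac{g_k}{h_k}+a^{k+1},\qquad w_k=\frac{h_k}{L_k}. \tag{10}$$

Put $w_\infty=\lim_kw_k$ if a finite limit exists, and $w_\infty=0$ otherwise. When $a=0$ this is

$$w_\infty=h_0\prod_{k\ge0}\frac{h_{k+1}}{g_k}. \tag{11}$$

Let $\mathbb Q_{K,v}$ be the law of all the blocks, and let $R_K=\prod_{i=1}^nw_K^{(i)}$. If a round has weight zero, then $R_K=0$ and the later blocks may be chosen arbitrarily.

**Theorem 1.** *Let $F$ be linearisable. Put $\mathbf F_K=(F_K^{(1)},\dots,F_K^{(n)})$ and $\mathbf F_\infty=F$. These vectors are uniformly non-degenerate. Write $p_K$ for the density of $\mathbf F_K$, so that $p_\infty=p$. For every $v$ and every $K\le\infty$:*

1. *$\mathrm d\mu_v^{\mathbf F_K}=R_K\,\mathrm d\mathbb Q_{K,v}$. In particular, $p_K(v)=\mathbb E_{\mathbb Q_{K,v}}[R_K]$.*
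2. *$|p_K(v)-p(v)|\le Ce^{-cK}$, with $c>0$.*
3. *If $a>0$, then $\mathbb E_{\mathbb Q_{K,v}}[R_K^r]\le C_r$ for every $r\ge1$.*

*The constants do not depend on $v$ or $K$, and are uniform over uniformly linearisable families.*

The proof is in Appendix A. We do not assert that the proposal always reaches the data. On the event $\{R_\infty>0\}$ it satisfies $F=v$, and its law restricted to that event is equivalent to $\mu_v^F$. When $a>0$, the event has probability at least $p(v)^2/C_2$ by the Cauchy–Schwarz inequality.

Part 3 holds however small $a$ is. On any given path, the randomisation increases the weight of a round by at most the factor $(1-a)^{-1}$ over (11).

### 2.4 The elliptic fractional case

Use the canonical representation $B_t=\int_0^t\mathcal K(t,s)\,\mathrm dW_s$, where the Brownian motion $W$ has the same filtration as $B$. In round $i$ put

$$t=t_i,\qquad\Delta=t_i-t_{i-1},\qquad\tau_k=t-2^{-k}\Delta,\qquad\rho(s)=\int_s^t\mathcal K(t,r)^2\,\mathrm dr.$$

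The block $\zeta_0$ is trivial, and $\zeta_k$ consists of the increments of $W$ on $[\tau_{k-1},\tau_k]$. Write $b_k,\sigma_k,\Gamma_k$ for the coefficients evaluated at $V_{\tau_k}$. The prediction of $V_t$ is one Euler step,

$$F_k=V_{\tau_k}+b_k(t-\tau_k)+\sigma_k(B_t-B_{\tau_k}). \tag{12}$$

For $s\ge\tau_k$, its law given $W$ up to time $s$ is Gaussian, with covariance $\rho(s)\Gamma_k$ and mean

$$m_k(s)=V_{\tau_k}+b_k(t-\tau_k)+\sigma_k\Big(\int_0^s\mathcal K(t,r)\,\mathrm dW_r-B_{\tau_k}\Big).$$

Thus $h_k=\mathcal G(v-m_k(\tau_k);\rho(\tau_k)\Gamma_k)$ and $g_k=\mathcal G(v-m_k(\tau_{k+1});\rho(\tau_{k+1})\Gamma_k)$.

Let $C_b^\infty$ denote the functions that are bounded together with all their derivatives.

**Theorem 2.** *Let $H\in(1/4,1)$, let $b,\sigma\in C_b^\infty$, and suppose that $\Gamma\ge cI$ for some $c>0$. Then $(V_{t_1},\dots,V_{t_n})$ is linearisable with the predictions (12), so Theorem 1 applies. The bounds depend on the coefficients only through $c$ and their $C_b^\infty$ norms.*

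In law, a guided step solves on $[\tau_k,\tau_{k+1}]$ the linear equation

$$\mathrm dW_s=\frac{\mathcal K(t,s)}{\rho(s)}\,\sigma_k^T\Gamma_k^{-1}\big(v-m_k(s)\big)\,\mathrm ds+\mathrm d\widetilde W_s, \tag{13}$$

where $\widetilde W$ is a Brownian motion. Equation (1) is then solved along the resulting noise. The memory enters through $m_k$. For $H=1/2$ the gain $\mathcal K/\rho$ is the familiar $1/(t-s)$ of [10, 11]. The coefficients in (13) are frozen on a fixed geometric grid, and the representation is nevertheless exact.

Much weaker assumptions suffice if one asks only for almost every $v$. Put $e_k=\int|h_{k+1}(y)-g_k(y)|\,\mathrm dy$.

**Proposition 1.** *Let $a=0$ and $K=\infty$. In place of smoothness and (6), assume in every round that the $\Sigma_k''$ are almost surely invertible, that $F_k\to F^{(i)}$ in probability, and that $\sum_ke_k<\infty$ almost surely. Set $w_\infty=0$ where this series diverges.*

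*Then $F$ has a density $p$, and for almost every $v$ the measure $R_\infty\,\mathrm d\mathbb Q_{\infty,v}$ is $p(v)$ times the conditional law of the noise. In each round, with the earlier rounds drawn from $\mathbb P$,*

$$\int\mathbb E_{\mathbb Q_{\infty,v}}|w_\infty-h_0|\,\mathrm dv\le\sum_k\mathbb E[e_k].$$

*The assumptions hold for (12) whenever $b$ and $\sigma$ are $C^\infty$, $\Gamma$ is everywhere invertible and $V$ does not explode. Under the conditions of Theorem 2, the last sum is at most $C\Delta^{H'}$ for every $H'<H$.*

On a short interval the weight is therefore close, on average, to the Gaussian predictive density $h_0$, which does not depend on the noise proposed in that interval. Theorem 2 and Proposition 1 are proved in Appendix B.

### 2.5 The general non-degenerate case

Without ellipticity, the last part of the noise may have a degenerate and strongly non-linear effect on the observation. We therefore reveal the noise in a different way.

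Let $F$ be any non-degenerate functional, treated as a single round. Take independent copies $\zeta_0,\zeta_1,\dots$ of the *entire* noise and write

$$\omega=\sum_{l\ge0}c_l\zeta_l,\qquad c_l=\sqrt3\,2^{-l-1},\qquad\omega_k=(1-4^{-k-1})^{-1/2}\sum_{l\le k}c_l\zeta_l. \tag{14}$$

Both $\omega$ and each $\omega_k$ have law $\mathbb P$. The prediction is

$$F_k=F(\omega_k)+\Big\langle DF(\omega_k),\sum_{l>k}c_l\zeta_l\Big\rangle. \tag{15}$$

It has $\Sigma_k=4^{-k-1}\Gamma_F(\omega_k)$ and $\Sigma_k''=\Sigma_k/4$. The unrevealed noise is now small but spread over the whole path, and the Malliavin matrix takes the place of the diffusion matrix.

**Theorem 3.** *Every non-degenerate functional is linearisable with the blocks (14) and the predictions (15), with $\varrho=1/2$ and $\kappa=1$. Uniformly non-degenerate families are uniformly linearisable. Hence, for every $v$ and every bounded measurable $G$,*

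$$\mu_v^F(G)=\mathbb E_{\mathbb Q_{\infty,v}}[R_\infty G(\omega)],\qquad p(v)=\mathbb E_{\mathbb Q_{\infty,v}}[R_\infty],$$

*and for $a>0$ the non-negative weight $R_\infty$ has moments of all orders, bounded uniformly in $v$.*

The proof is in Appendix B. Since linearisable observations are non-degenerate by Theorem 1, the two notions coincide up to this enlargement of the probability space.

The proposal can be read as a randomised Newton iteration for the equation $F(\omega)=v$. Computing $R_K$ takes $K+1$ evaluations of $F$ and $DF$, and no higher derivatives. A bias of $\eta$ in the likelihood therefore costs a number of evaluations of order $\log(1/\eta)$.

For (1) with $b,\sigma\in C_b^\infty$, Theorem 3 applies in each of the following cases.

- **Hypoelliptic fractional bridges.** Take $F=V_T$ and any $H\in(1/4,1)$. Assume that the columns of $\sigma$, together with their iterated Lie brackets with those columns and with $b$, span $\mathbb R^d$ at $u$. Non-degeneracy is proved in [4, 9, 22].
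- **Discretely observed hypoelliptic diffusions.** Take $F=(V_{t_1},\dots,V_{t_n})$ and $H=1/2$. Assume that finitely many of these brackets span $\mathbb R^d$ uniformly in space. The bounds of [22] apply on each interval, uniformly in its starting point. The triangular argument of Lemma 1 in Appendix A joins the intervals.
- **Latent components and asynchronous observations.** Take a surjective linear image of either vector above, or of the vector in Theorem 2. Such an image is again non-degenerate.

### 2.6 Limits on the tails of the weights

For elliptic diffusions bounded weights are possible [28]. In the generality of Theorem 3, nothing beyond polynomial moments can be guaranteed at comparable cost.

**Theorem 4.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be measurable, with $\Phi(x)/x^r\to\infty$ as $x\to\infty$ for every $r$. There is a uniformly non-degenerate family of scalar $C^\infty$ functions, each of finitely many coordinates of a standard Gaussian sequence, with the following property.*

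*Suppose that for each $K$ a randomised algorithm, common to the family, evaluates $F$ and any of its derivatives at no more than $K$ adaptively chosen points. Suppose that it returns $\widehat R_K\ge0$ with $|\mathbb E\widehat R_K-p(0)|\le Ce^{-cK}$, where $C$ and $c>0$ are common to the family. Then*

$$\sup_{K,F}\mathbb E\,\Phi(\widehat R_K)=\infty.$$

The proof is in Appendix C.

## 3 Markov chain Monte Carlo for exactly observed functionals

### 3.1 The auxiliary distribution

Let the observations be $F(\theta,\delta)$, where $\theta\in\Theta$ is the unknown parameter. The index $\delta$ ranges over a compact metric space $\mathcal D$ and labels numerical approximations of the model. For the exact model alone, $\mathcal D$ is a single point.

Collect all the inputs of Section 2.3 in one variable $Z$. Its law $\mathbb W$ does not depend on $\theta$. Given data $v$ and a prior density $\pi$, define

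$$\Pi_{\delta,K}(\mathrm d\theta,\mathrm dZ)\propto\pi(\theta)\,R_K(\theta,\delta,Z)\,\mathrm d\theta\,\mathbb W(\mathrm dZ). \tag{16}$$

By Theorem 1, when $K=\infty$ the marginal of $\theta$ is the posterior under the model $F(\cdot,\delta)$. The noise constructed from $(\theta,Z)$ then has its posterior law as well.

The sampler uses two Metropolis–Hastings moves, each chosen with a fixed positive probability.

- Keep $\theta$ and propose a fresh $Z\sim\mathbb W$.
- Keep $Z$ and propose a random-walk step for $\theta$. The increment density is symmetric and bounded below near zero.

Both moves are accepted according to the ratio of the values of $\pi R_K$. With probability at least $1/2$ the chain stays where it is. Any remaining probability may go to other reversible moves, such as refreshing a single round. Call the resulting kernel $P_{\delta,K}$.

### 3.2 Convergence and its stability under approximation

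**Theorem 5.** *Let $\Theta$ be a compact convex subset of a Euclidean space with non-empty interior. Let $\pi$ be continuous and positive on $\Theta$, and let $a>0$. Assume that:*

- *the family $F(\theta,\delta)$ is uniformly linearisable;*
- *each $M_k$ and $S_k$ is continuous in probability in $(\theta,\delta)$;*
- *the likelihood of the data is positive for every $(\theta,\delta)$.*

*Then there is $K_0<\infty$ such that, for every $r$, every initial law $\nu\ll\Pi_{\delta,K}$ and every $N\ge1$,*

$$\big\|\nu P_{\delta,K}^N-\Pi_{\delta,K}\big\|_{\mathrm{TV}}\le C_r\,\Big\|\frac{\mathrm d\nu}{\mathrm d\Pi_{\delta,K}}\Big\|_{L^2(\Pi_{\delta,K})}N^{-r}.$$

*The constant $C_r$ is the same for all $\delta\in\mathcal D$ and $K_0\le K\le\infty$. The $\theta$-marginals of $\Pi_{\delta,K}$ and $\Pi_{\delta,\infty}$ differ by at most $Ce^{-cK}$ in total variation.*

The proof is in Appendix D. In the setting of Theorem 2, the first two assumptions hold if $H$ is fixed, the ellipticity is uniform and $\theta\mapsto(b,\sigma)$ is continuous into $C_b^\infty$. This is because solutions depend continuously on the vector fields [13, Chapter 10]. In the setting of Theorem 3 they hold, by (4), for any uniformly non-degenerate family that is continuous in probability.

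Time discretisation fits into the latter case through a device of [3]. Let $F(\theta)$ be such a family, and let $F^\delta(\theta)$ be approximations indexed by a sequence $\delta\downarrow0$. Suppose that they are continuous in probability in $\theta$ and bounded in every Sobolev norm. Suppose also that, for some $c>0$ and all $r$, $\|F^\delta-F\|_{L^r}\le C_r\delta^c$ uniformly in $\theta$. The Euler scheme for a Brownian equation with $C_b^\infty$ coefficients has these properties.

Put $F(\theta,0)=F(\theta)$ and $F(\theta,\delta)=F^\delta(\theta)+\delta\xi$, where $\xi$ is an extra standard Gaussian vector. The Malliavin matrix of $F(\theta,\delta)$ is always at least $\delta^2I$. By (4) and Markov's inequality, it is at least $\Gamma_F/4$ outside an event whose probability is smaller than every power of $\delta$. The enlarged family is therefore uniformly non-degenerate. Theorem 5 then gives one bound for these finite-dimensional samplers and for their infinite-dimensional limit.

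## 4 Discussion

The usual construction of a bridge proposal starts from the transition density over a short final interval. The argument here needs only that the observation becomes conditionally Gaussian, to first order, as the noise is revealed. For elliptic fractional equations this happens in physical time. For a general non-degenerate functional it happens along the series (14). Existing non-degeneracy theorems thus become likelihood identities with non-negative weights.

Several questions remain. We have not controlled how the constants grow with the number of observations. The general proposal treats all observations in one round and should be expected to deteriorate quickly as they accumulate, so a sequential construction is preferable when one exists. We have verified the assumptions of Theorem 5 only for a known Hurst index. Finally, Theorem 4 concerns methods that must work for a whole class of functionals. It does not exclude bounded weights, or geometric ergodicity, for the particular model (1).

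## Appendix A: Proof of Theorem 1

A *cylinder function* is a $C_b^\infty$ function of finitely many continuous linear functionals of finitely many blocks. Cylinder functions are dense in every Sobolev space and determine finite measures. A smooth functional of some of the blocks has a quasi-continuous version depending on those blocks alone, and we use such versions.

The $O$ notation is multiplicative. It is preserved by $D$, by Skorokhod integration and by conditioning on a set of blocks [25]. If a matrix is $O(1)$ and its inverse is bounded in every $L^r$, then the inverse is $O(1)$. Since $\Sigma_k\ge\Sigma_k''$, condition (6) gives $\Sigma_k^{-1}=O(\varepsilon_k^{-2})$. The Wiener integrals of $S_k$, $S_k'$ and $S_k''$ are Skorokhod integrals, so they are $O(\varepsilon_k)$.

If $X$ and $X'$ are $q$-dimensional members of a uniformly non-degenerate family and $G$ is a cylinder function, then

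$$|\mu_x^X(G)-\mu_x^{X'}(G)|\le C_G\,(\mathbb E|X-X'|)^{1/(q+2)}. \tag{17}$$

Indeed, mollifying in $x$ at scale $\eta$ changes each term by at most $C_G\eta$, by (3). The mollified terms differ by at most $C_G\eta^{-q-1}\mathbb E|X-X'|$. Optimising over $\eta$ gives (17).

Within a round, $F_\infty$ denotes the observation of that round.

**Lemma 1.** *The vectors $(F^{(1)}_{K_1},\dots,F^{(i)}_{K_i})$, for $i\le n$ and $K_1,\dots,K_i\le\infty$, are uniformly non-degenerate.*

*Proof.* Their Sobolev norms are bounded by (6). In a given round, let $s_K$ be the smallest singular value of the projection of $DF_K$ on the Cameron–Martin space of that round.

The projection of $DF_k$ on the blocks after $\zeta_k$ is $S_k$. Hence, for finite $k\le K$,

$$s_K\ge\|\Sigma_k^{-1}\|^{-1/2}-|DF_K-DF_k|.$$

By (6) and Markov's inequality, $\mathbb P(s_K<\varepsilon_k^{1+\kappa/2})\le C_r\varepsilon_k^r$ for every $r$. The same bound holds for $k>K$, because then $s_K\ge\|\Sigma_K^{-1}\|^{-1/2}$ and $\varepsilon_k\le\varepsilon_K$. So every moment of $1/s_K$ is bounded uniformly in $K$.

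Now put $A=|\sum_{j\le i}\alpha_j\cdot DF^{(j)}_{K_j}|$. The functional of a round does not depend on later rounds. Projecting on round $j$ therefore gives

$$s^{(j)}_{K_j}|\alpha_j|\le A+\sum_{l>j}|\alpha_l|\,|DF^{(l)}_{K_l}|.$$

Backward induction on $j$ yields $|\alpha|\le XA$, where $X$ does not depend on $\alpha$ and has bounded moments of all orders. This bounds the inverse Malliavin matrix by $X^2$. ∎

Part 2 of the theorem follows from Lemma 1, (6) and (17).

Define $\lambda_k(y)=\log\{h_{k+1}(y)/g_k(y)\}$. This is a quadratic polynomial in $y$ with smooth $\mathcal F_{k+1}$-measurable coefficients.

**Lemma 2.** *$\lambda_k(F_K)=O(\varepsilon_k^\kappa)$, uniformly in $k\le K\le\infty$.*

*Proof.* The means of $h_{k+1}$ and $g_k$ differ by $\mathbb E[F_{k+1}-F_k\mid\mathcal F_{k+1}]=O(\varepsilon_k^{1+\kappa})$.

The difference $S_{k+1}-S_k''$ is the projection of $D(F_{k+1}-F_k)$ on the blocks after $\zeta_{k+1}$. Hence $\Sigma_{k+1}-\Sigma_k''=O(\varepsilon_k^{2+\kappa})$. The inverses of these two matrices therefore differ by $O(\varepsilon_k^{\kappa-2})$. Integrating the derivative of $\log\det$ along the segment between them shows that their log-determinants differ by $O(\varepsilon_k^\kappa)$.

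Finally, $F_K$ differs from the mean of $g_k$ by $F_K-F_k+\langle S_k'',\omega\rangle=O(\varepsilon_k)$. Substituting these estimates in the two Gaussian log-densities proves the lemma. ∎

Let $\mu$ be the measure $\mu_x^X$ of any vector $X$ from Lemma 1 whose component in the current round is $F_K$, with $x$ the corresponding data. Since $F_K=v$ under $\mu$, we have $\lambda_k(v)=\lambda_k(F_K)$ almost everywhere. Applying (3) to even powers of $\lambda_k(F_K)$ gives

$$\|\lambda_k(v)\|_{L^s(\mu)}\le C_s\varepsilon_k^\kappa,\qquad k\le K,\quad 1\le s<\infty. \tag{18}$$

From now on $\lambda_k$ means $\lambda_k(v)$.

**Lemma 3.** *If $a>0$, then $\mu(\sup_{k\le K}w_k^r)\le C_r$ for every such $\mu$ and every integer $r\ge1$.*

*Proof.* Solving (10) gives

$$L_k=\sum_{j\ge0}a_j\prod_{j\le l<k}\frac{g_l}{h_l},$$

with empty products equal to one. Keeping a single term, we get $w_k\le a_j^{-1}h_j\exp(\sum_{j\le l<k}\lambda_l)$ for each $j\le k$.

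Let $N$ be the least $j$ with $\sum_{j\le l<K}|\lambda_l|\le1$. Choosing $j=\min(k,N)$ gives

$$\sup_{k\le K}w_k\le e\max_{j\le N}h_j/a_j.$$

By (18) and the inequalities of Minkowski and Markov, $\mu(N\ge j)\le C_s\varepsilon_j^{s\kappa}$ for every $s$. Also $h_j^2\le\det\Sigma_j^{-1}=O(\varepsilon_j^{-2q})$, where $q$ is the dimension of the observation. By (3) and Cauchy–Schwarz,

$$\mu\Big(\sup_{k\le K}w_k^r\Big)\le C_{r,s}\sum_{j\ge0}a_j^{-r}\,\varepsilon_j^{-qr}\,\varepsilon_j^{s\kappa/2}.$$

The series converges once $s$ is large enough. ∎

*Proof of part 1.* Fix a round. Let $Y$ be a vector from Lemma 1 formed from the earlier rounds, and let $y$ be the corresponding data. Put

$$P_0=\mu_y^Y,\qquad\mu^k=\mu_{(y,v)}^{(Y,F_k)}\quad(k\le\infty),$$

with $P_0=\mathbb P$ in the first round.

Testing against products of cylinder functions shows that $P_0$ is the product of its marginal on the earlier rounds and the Gaussian law of the other blocks. By (3), convergence in all Sobolev norms implies convergence in $L^2(P_0)$. Apply this to finite-rank truncations of $S_k$ and $S_k'$. It follows that their pairings with $\omega$ are ordinary Wiener integrals for $P_0$-almost every value of the earlier blocks. The Gaussian conditioning in (8) and (9) is therefore valid under $P_0$.

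For finite $k$, let $T_{k,v}\omega=\omega+S_k^T\Sigma_k^{-1}(v-F_k)$. If $G$ is a cylinder function, then $h_k(v)\,G\circ T_{k,v}$ is smooth and depends continuously on $v$ in every Sobolev norm. For test functions $\phi,\psi$, Gaussian conditioning under $\mathbb P$ gives

$$\mathbb E[G\phi(Y)\psi(F_k)]=\iint\phi(y')\psi(v')\,\mu_{y'}^Y\big(h_k(v')\,G\circ T_{k,v'}\big)\,\mathrm dy'\,\mathrm dv'.$$

Two continuous densities of the same measure agree everywhere. So $\mu^k$ is the image of $h_kP_0$ under $T_{k,v}$. The same argument for cylinder functions measurable with respect to $\mathcal F_k$ or $\mathcal F_{k+1}$ gives

$$\mu^k=h_kP_0\ \text{ on }\mathcal F_k,\qquad\mu^k=g_kP_0\ \text{ on }\mathcal F_{k+1}. \tag{19}$$

Let $Q$ be the finite measure obtained by taking the earlier rounds from $P_0$ and running (8) without truncation. Its density on $\mathcal F_k$ with respect to $P_0$ is $L_k$. Hence $w_kQ=h_kP_0$ on $\mathcal F_k$. Step (9) is the map $T_{K,v}$, so for finite $K$ the weighted round produces $\mu^K$.

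For $K=\infty$, put $\beta_k=a^{k+1}/L_k\in[0,1]$. By (10), $w_kL_{k+1}=(1-\beta_k)g_k+\beta_kh_k$. Using (19),

$$Q(|w_{k+1}-w_k|)\le P_0(|h_{k+1}-g_k|)+2P_0(\beta_kh_k).$$

We have $|h_{k+1}-g_k|\le(h_{k+1}+g_k)|\lambda_k|$. By (18) and (19), the first term is at most

$$\mu^{k+1}(|\lambda_k|)+\mu^k(|\lambda_k|)\le C\varepsilon_k^\kappa.$$

The second term vanishes if $a=0$. If $a>0$, then $\beta_k\le\sqrt{\beta_k}$ and Cauchy–Schwarz give

$$P_0(\beta_kh_k)\le a^{(k+1)/2}P_0\big(\sqrt{w_kh_k}\big)\le a^{(k+1)/2}\,\mu^k(w_k)^{1/2}P_0(1)^{1/2}.$$

The last two factors are bounded, by Lemma 3 and (3). Therefore

$$Q(|w_{k+1}-w_k|)\le C\big(\varepsilon_k^\kappa+a^{(k+1)/2}\big). \tag{20}$$

So $w_k\to w_\infty$ almost everywhere and in $L^1(Q)$. For a cylinder function $G$ of the rounds generated so far, (17) and (19) give

$$Q(w_\infty G)=\lim_k\mu^k(G)=\mu^\infty(G).$$

Thus, for every $K\le\infty$, one weighted round turns $P_0$ into $\mu^K$. Induction over the rounds, with $Y=(F_K^{(1)},\dots,F_K^{(i-1)})$, proves part 1. ∎

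*Proof of part 3.* By part 1, $\mathbb E_{\mathbb Q_{K,v}}[R_K^{r+1}]=\mu_v^{\mathbf F_K}(R_K^r)$. Apply Hölder's inequality to the $n$ factors of $R_K$, and then Lemma 3 with $\mu=\mu_v^{\mathbf F_K}$. ∎

## Appendix B: Proofs of Theorems 2 and 3 and of Proposition 1

In both constructions the norms of the blocks are almost surely summable, after multiplication by $c_l$ in the case of (14). The blocks therefore form a Gaussian element of a separable Banach space, and the original noise is a continuous linear image of it. This map carries $\mu_v^F$ on the space of blocks to $\mu_v^F$ on the original space, since both give the same continuous density when tested against a cylinder function.

*Proof of Theorem 2.* We use two known estimates for (1). Their constants depend on the coefficients only through the $C_b^\infty$ norms.

First, $\sup_{s\le T}\|V_s\|_{m,r}<\infty$ for all $m,r$; see [4, 5, 19]. Second, for each $\gamma<H$ there is a variable $X$ with all moments finite such that, for $s\le s'\le T$,

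$$|V_{s'}-V_s|\le X(s'-s)^\gamma,$$

$$\big|V_{s'}-V_s-b(V_s)(s'-s)-\sigma(V_s)(B_{s'}-B_s)\big|\le X(s'-s)^{2\gamma}. \tag{21}$$

These are the Euler estimates for rough differential equations, combined with the moment bounds for the lift of $B$ [13, Chapters 10 and 15].

The quantity $\rho(s)$ is the conditional variance of a component of $B_t$ given $B$ up to time $s$. It is at most $(t-s)^{2H}$. It is at least a constant times $(t-s)^{2H}$, as one sees by conditioning on the larger $\sigma$-field generated by the past of the white noise in the moving-average representation of $B$.

Take $\varrho=2^{-H}$. Identifying $\mathcal H$ with $L^2$, we have

$$S_k=\sigma_k\,\mathcal K(t,\cdot)1_{[\tau_k,t]},\qquad\Sigma_k''=\rho(\tau_{k+1})\Gamma_k.$$

The second and third conditions in (6) follow. The difference $V_t-F_k$ is bounded in every Sobolev norm, and by (21) its $L^r$ norm is at most $C_r2^{-2\gamma k}$. Taking $\gamma$ close to $H$ and $N$ large in (4) gives the first condition, for any $\kappa<1$. ∎

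*Proof of Theorem 3.* On the product of two copies of the noise space, define

$$\mathcal R_\alpha(\omega,\eta)=(\omega\cos\alpha+\eta\sin\alpha,\ \eta\cos\alpha-\omega\sin\alpha).$$

These rotations preserve the Gaussian measure and all Sobolev norms. For a cylinder function $G$, we have $\frac{\mathrm d}{\mathrm d\alpha}G\circ\mathcal R_\alpha=(\mathcal AG)\circ\mathcal R_\alpha$, where

$$\mathcal AG=\langle D_\omega G,\eta\rangle-\langle D_\eta G,\omega\rangle.$$

This is the Skorokhod integral of $(-D_\eta G,D_\omega G)$, because the two trace terms cancel. Meyer's inequalities give $\|\mathcal AG\|_{m,r}\le C\|G\|_{m+2,r}$. By Taylor's formula in $\alpha$,

$$\|G\circ\mathcal R_\alpha-G-\alpha\mathcal AG\|_{m,r}\le C\alpha^2\|G\|_{m+4,r}.$$

By density this holds for all smooth $G$. Take $G(\omega,\eta)=F(\omega)$ and $\sin\alpha=2^{-k-1}$. Since $|\alpha-\sin\alpha|\le\alpha^3$,

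$$F(\omega\cos\alpha+\eta\sin\alpha)-F(\omega)-\sin\alpha\,\langle DF(\omega),\eta\rangle=O(4^{-k}).$$

Now substitute the pair $(\omega_k,\ 2^{k+1}\sum_{l>k}c_l\zeta_l)$ for $(\omega,\eta)$. Its two entries are orthonormal linear combinations of the blocks, so the substitution preserves Sobolev norms. It gives $F-F_k=O(4^{-k})$.

Moreover, $S_k=(c_lDF(\omega_k))_{l>k}=O(2^{-k})$ and $(\Sigma_k'')^{-1}=4^{k+2}\Gamma_F(\omega_k)^{-1}=O(4^k)$. This is (6). All the bounds depend only on the Sobolev norms of $F$ and the moments of $\Gamma_F^{-1}$. ∎

*Proof of Proposition 1.* Define a measure $\bar Q$ by drawing the earlier rounds from $\mathbb P$, giving $v$ Lebesgue measure, and generating the current round by (8). On $\sigma(v)\vee\mathcal F_{k+1}$,

$$w_k\,\mathrm d\bar Q=g_k(v)\,\mathrm dv\,\mathrm d\mathbb P,\qquad w_{k+1}\,\mathrm d\bar Q=h_{k+1}(v)\,\mathrm dv\,\mathrm d\mathbb P.$$

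Let $I_k$ be the indicator of $\{\sum_{l<k}e_l\le c\}$. Then

$$\bar Q(|I_{k+1}w_{k+1}-I_kw_k|)\le\mathbb E[I_{k+1}e_k]+\mathbb E[I_k-I_{k+1}].$$

The right side sums to at most $c+1$. Hence $I_kw_k\to I_\infty w_\infty$ almost everywhere and in $L^1(\bar Q)$. For a non-negative cylinder function $G$ and a bounded continuous $\psi\ge0$,

$$\bar Q\big(G\psi(v)I_\infty w_\infty\big)=\lim_k\mathbb E[G\psi(F_k)I_k]=\mathbb E[G\psi(F^{(i)})I_\infty].$$

Letting $c\to\infty$ shows that $w_\infty\bar Q$ is the joint law of $F^{(i)}$ and the blocks. This identifies their conditional law for $\mathbb P$-almost every value of the earlier rounds. Composing the rounds and disintegrating in $v$ proves the representation.

For the inequality, suppose that $\sum_k\mathbb E[e_k]<\infty$. Since $\bar Q(|w_{k+1}-w_k|)=\mathbb E[e_k]$, the $w_k$ converge in $L^1(\bar Q)$. Their limit dominates $w_\infty$, and both have integral one, so they agree. Summing the increments proves the inequality.

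For (12), write $\tau=\tau_k$ and $\tau'=\tau_{k+1}$. The covariances of $g_k$ and $h_{k+1}$ are $\rho(\tau')\Gamma_k$ and $\rho(\tau')\Gamma_{k+1}$. Their means differ by the remainder (21) on $[\tau,\tau']$ plus

$$(b_{k+1}-b_k)(t-\tau')+(\sigma_{k+1}-\sigma_k)\,\mathbb E[B_t-B_{\tau'}\mid\mathcal F_{k+1}].$$

The conditional expectation is centred Gaussian, with variance at most $(t-\tau')^{2H}$ in each component. By Borel–Cantelli it is almost surely bounded by a constant times $(t-\tau')^\gamma$.

The $L^1$ distance between two Gaussian densities is at most a constant times the sum of the standardised differences of their means and covariances. For $H/2<\gamma<H$, we obtain $e_k\le X'(2^{-k}\Delta)^{2\gamma-H}$ with $X'$ almost surely finite. For unbounded coefficients, apply (21) after cutting them off outside a ball that contains the path. This also gives $F_k\to V_t$.

Under the conditions of Theorem 2, taking expectations term by term gives $\mathbb E[e_k]\le C(2^{-k}\Delta)^{2\gamma-H}$. Choose $\gamma$ close to $H$. ∎

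## Appendix C: Proof of Theorem 4

Let $x_N$ be the least positive integer such that $\Phi(x)\ge2^Nx$ for all $x\ge x_N$. The growth of $\Phi$ implies $\log x_N=o(N)$. Put $\Lambda_N=N^2x_N$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

Let $\xi_0,\xi_1,\dots$ be the Gaussian coordinates. The family consists of $F_*=\xi_0$ and, for $N\ge4$ and $e\in\{-1,1\}^N$, of

$$F_e=\xi_0u_e,\qquad u_e=1-(1-\Lambda_N^{-1})\prod_{j=1}^N\chi(Ne_j\xi_j).$$

Outside the orthant $A_e=\{e_j\xi_j>0,\ 1\le j\le N\}$, the function $F_e$ agrees with $F_*$ together with all its derivatives. This orthant has probability $2^{-N}$.

For each $m$, $|D^mu_e|$ is bounded by a polynomial in $N$, so the Sobolev norms are bounded over the family. Also $\Gamma_{F_e}\ge u_e^2$, so $\mathbb E[\Gamma_{F_e}^{-r}]\le1+\Lambda_N^{2r}2^{-N}$, which is bounded in $N$. The family is therefore uniformly non-degenerate.

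The density of $F_e$ at zero is $(2\pi)^{-1/2}\mathbb E[1/u_e]$. It exceeds that of $F_*$ by at least

$$(2\pi)^{-1/2}(\Lambda_N-1)\,\mathbb P(\xi_1\ge2/N)^N\ge c_1\Lambda_N2^{-N}.$$

Take $K=\lceil c_2N\rceil$, with $c_2$ so large that the bias is at most $2^{-N}$. Run the algorithm on $F_*$. The $2^N$ orthants are disjoint, so for some $e$ the event $E$ that it evaluates a point of $A_e$ has probability at most $K2^{-N}$.

Now run it on $F_e$ with the same internal randomness, and call the output $\widehat R$. Outside $E$ the two outputs coincide. Both are non-negative, so for large $N$,

$$\mathbb E[\widehat R;E]\ge(c_1\Lambda_N-2)2^{-N},$$

$$\mathbb E[\widehat R;\widehat R\ge x_N]\ge(c_1\Lambda_N-2-Kx_N)2^{-N}\ge\tfrac12c_1\Lambda_N2^{-N}.$$

Hence $\mathbb E\,\Phi(\widehat R)\ge c_1\Lambda_N/2$, which tends to infinity. ∎

## Appendix D: Proof of Theorem 5

The main step is to show that the conditional laws of $Z$ overlap for nearby parameter values.

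**Lemma 4.** *The map $(\theta,\delta,K)\mapsto R_K(\theta,\delta,\cdot)\in L^1(\mathbb W)$ is continuous on the compact space $\Theta\times\mathcal D\times(\mathbb N\cup\{\infty\})$.*

In particular, $R_K$ has a version that is jointly measurable in $(\theta,Z)$.

*Proof.* Take a convergent sequence of triples. Mark its objects with a superscript $l$, and leave those of the limit unmarked. By (4), $M_k^l\to M_k$ and $S_k^l\to S_k$ in every Sobolev norm. Together with (6), this gives $F^l_{K^l}\to F_K$ in $L^2$ in every round.

Let $U^l$ be the product of the weights of the rounds before the current one. We prove by induction over the rounds that $U^l\to U$ in $L^1(\mathbb W)$, and that every block of those rounds converges in measure under $U\mathbb W$. Unless stated otherwise, convergence below is in this measure.

Suppose that $\zeta_0^l,\dots,\zeta_k^l$ and $L_k^l$ converge, for a finite $k\le K$. This holds for $k=0$. Let $\omega^l$ consist of the blocks produced so far, followed by the unused input blocks. Its law under $U^l\mathbb W$ is $L_k^lP_0^l$, in the notation of Appendix A.

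Let $G^l\to G$ in every Sobolev norm, and let $G'$ be a cylinder function. These may be Hilbert-valued. By (3), for every $c>0$,

$$\int U^l\,1_{\{L_k^l\le c\}}\,|G^l(\omega^l)-G'(\omega^l)|^2\,\mathrm d\mathbb W\le cP_0^l(|G^l-G'|^2)\le Cc\,\|G^l-G'\|_{m,2r}^2.$$

The same bound holds for the limiting objects. The $L_k^l$ are tight, $U^l\to U$ in $L^1$, and $G'(\omega^l)\to G'(\omega)$ by continuity. Choosing $c$ large and then $G'$ close to $G$, we conclude that $G^l(\omega^l)\to G(\omega)$.

Apply this to $M_k$, $S_k$, $\langle S_k',\cdot\rangle$ and $\langle S_k,\cdot\rangle$. By (7)–(10), $h_k^l$ and $w_k^l$ converge. If $k<K$, so do $\zeta_{k+1}^l$, $g_k^l$ and $L_{k+1}^l$. If $k=K$, so do all the remaining blocks. By induction on $k$, every block of the round converges, as does $w_k^l$ for every finite $k\le K$.

For such $k$, dominated convergence gives $\int(Uw_k-U^lw_k^l)_+\,\mathrm d\mathbb W\to0$. The integral of $U^lw_k^l$ is the density of $(Y^l,F_k^l)$ at the data. By (17) it tends to the integral of $Uw_k$. Hence $U^lw_k^l\to Uw_k$ in $L^1(\mathbb W)$.

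This completes the round if $K<\infty$. If $K=\infty$, use in addition the bound (20), which is summable in $k$ and uniform in $l$. ∎

The likelihood is continuous and positive on $\Theta\times\mathcal D$, so it is bounded below. By Theorem 1, so is $p_K(v)$ for $K\ge K_0$. The statement about the marginals then follows from part 2 of that theorem.

For the convergence rate we establish a weak Poincaré inequality, following the approach of [1]. Write $\Pi=\Pi_{\delta,K}$ and $P=P_{\delta,K}$. Let $u(\theta,z)$ be the density of $\Pi$ with respect to $\mathrm d\theta\,\mathbb W(\mathrm dz)$, and let $\ell(\theta)=\int u\,\mathrm d\mathbb W$. By Theorem 1 and Lemma 4 there is $\eta>0$ such that, uniformly in $\delta$ and $K\ge K_0$,

$$c\le\ell\le C,\qquad\int u(\theta,\cdot)^r\,\mathrm d\mathbb W\le C_r,\qquad\int u(\theta,\cdot)\wedge u(\theta',\cdot)\,\mathrm d\mathbb W\ge c\quad\text{if }|\theta-\theta'|\le\eta. \tag{22}$$

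After decreasing $\eta$ if necessary, the Dirichlet form of $P$ satisfies $\mathcal E\ge c(\mathcal E_1+\mathcal E_2)$, where

$$\mathcal E_1(f)=\int\{f(\theta,z)-f(\theta,z')\}^2\,\{u(\theta,z)\wedge u(\theta,z')\}\,\mathrm d\theta\,\mathbb W(\mathrm dz)\,\mathbb W(\mathrm dz'),$$

$$\mathcal E_2(f)=\int_{|\theta-\theta'|\le\eta}\{f(\theta,z)-f(\theta',z)\}^2\,\{u(\theta,z)\wedge u(\theta',z)\}\,\mathrm d\theta\,\mathrm d\theta'\,\mathbb W(\mathrm dz).$$

Let $|f|\le1$. Put $\bar f(\theta)=\mathbb E_\Pi[f\mid\theta]$ and $A=\mathbb E_\Pi[(f-\bar f)^2]$. Write the conditional variance as a double integral over $z$ and $z'$. Use $uu'\le s(u\wedge u')$ where both densities are at most $s$, and the moment bounds in (22) elsewhere. This gives

$$A\le Cs\,\mathcal E_1(f)+C_rs^{-r},\qquad s\ge1.$$

Next write

$$\bar f(\theta)-\bar f(\theta')=\{\bar f(\theta)-f(\theta,z)\}+\{f(\theta,z)-f(\theta',z)\}+\{f(\theta',z)-\bar f(\theta')\}.$$

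Square this and integrate against $u(\theta,z)\wedge u(\theta',z)$. By (22),

$$\int_{|\theta-\theta'|\le\eta}\{\bar f(\theta)-\bar f(\theta')\}^2\,\mathrm d\theta\,\mathrm d\theta'\le C\{\mathcal E_2(f)+A\}.$$

The left side is at least a constant times $\operatorname{Var}_\Pi(\bar f)$. To see this, cover $\Theta$ by finitely many relatively open sets of diameter at most $\eta$. The integral controls the variance of $\bar f$ on each of them. Since $\Theta$ is a convex body, any two are joined by a chain of overlaps of positive volume, and this controls the differences between their means.

As $\operatorname{Var}_\Pi(f)=A+\operatorname{Var}_\Pi(\bar f)$, we have shown that, for some $C\ge1$,

$$\operatorname{Var}_\Pi(f)\le Cs\,\mathcal E(f)+C_rs^{-r},\qquad s\ge1,\quad|f|\le1.$$

The kernel is reversible and lazy, so $\operatorname{Var}_\Pi(Pf)\le\operatorname{Var}_\Pi(f)-\mathcal E(f)$. Applying both inequalities to the iterates of $f$, which are also bounded by one, yields

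$$\operatorname{Var}_\Pi(P^Nf)\le e^{-N/(Cs)}+C_rs^{-r}.$$

Take $s=\sqrt N$. By Cauchy–Schwarz,

$$|\nu P^Nf-\Pi f|\le\|\mathrm d\nu/\mathrm d\Pi\|_{L^2(\Pi)}\operatorname{Var}_\Pi(P^Nf)^{1/2}.$$

Since $r$ is arbitrary, the theorem follows. ∎
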